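\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\st}{\operatorname{st}_{\mathcal{T}}}

\title{Edge Agreement with Quantized Measurements on Balanced Digraphs via Low-stretch Directed Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how small the edge agreement error caused by uniform quantization can be made by choosing the edge weights of a directed network of $N$ second-order agents with Lipschitz dynamics. The error is the worst-case asymptotic position disagreement across an edge, averaged over all edges and measured in quantization intervals. We prove that every connected balanced digraph (in-degree equal to out-degree) has, from every root, a directed spanning tree of average stretch $O(\ln^3N\ln\ln N)$. Polylogarithmic bounds were known for undirected graphs, and for directed trees that may use edges absent from the digraph. For fixed gains, it follows that the error on such a digraph can be made $O(\ln^3N\ln\ln N)$ while every agent measures at most one neighbour. For arbitrary uniform quantizers, the weights grow geometrically with the depth in the tree. For the two standard staircase quantizers and equal position and velocity gains, one common weight of polynomial size suffices. In the other direction, the error is $\Omega(\ln N)$ for all weights on some balanced digraphs, $\Omega(N)$ for equal weights on all edges of some balanced digraphs, and $\Omega(N)$ for all weights on some strongly connected digraphs.
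\end{abstract}

\noindent\emph{Key words:} Edge agreement, edge Laplacian, quantized measurements, balanced digraph, low-stretch spanning tree.

\section{Introduction}

The edge agreement framework describes a multi-agent system through the differences between neighbouring states \cite{ZM}. Once a spanning tree is fixed, a matrix $R$ recovers all edge states from those on the tree. The cycles encoded in $R$ govern the response of an undirected network to noise \cite{ZM,ZSA}. For digraphs, the decomposition is taken along a \emph{directed} spanning tree \cite{ZWZ,MZ}. This is the kind of tree that agents with one-way sensing can use as a control topology by itself.

Agreement from quantized measurements has been studied for first-order agents in \cite{DJ,WYSJ} and for second-order agents in \cite{LCD}. Zeng, Wang and Zheng \cite{ZWZ} treat nonlinear second-order agents on digraphs. Under conditions on the gains, they show that uniform quantizers leave the edge states in a ball whose radius is proportional to the quantization interval. Their condition for logarithmic quantizers involves $\|R\|$. Both estimates depend on the tree, on the weights and on the solution of a Lyapunov equation, so they do not show how the error scales with the network. The following question appears not to have been asked: \emph{how small can the error be made by choosing the weights and the directed spanning tree well?}

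The relevant graph quantity is the \emph{stretch} of an edge, that is, the length of the tree path between its ends. For undirected graphs, spanning trees of low average stretch were introduced by Alon, Karp, Peleg and West \cite{AKPW}. The first polylogarithmic bound is due to Elkin, Emek, Spielman and Teng \cite{EEST}, and Abraham and Neiman \cite{AN} obtained $O(\ln N\ln\ln N)$. These trees ignore the directions of the edges. The closest earlier work is that of Ene, Miller, Pachocki and Sidford \cite[Theorem 3.3]{EMPS}. For balanced digraphs they construct a directed tree on the same node set with average stretch $O(\ln^3N/\ln\ln N)$. An edge of that tree, however, stands for a path of the digraph. The tree need not be a subgraph, and an agent may be unable to measure its parent. We know of no earlier polylogarithmic bound for directed spanning trees.

The paper makes three contributions. First, we prove that every connected balanced digraph has a directed spanning tree of average stretch $O(\ln^3N\ln\ln N)$, with any prescribed root and with depth at most six times the least possible for that root. Thus the tree of \cite{EMPS} can be replaced by a subgraph at the price of a factor $O((\ln\ln N)^2)$ in the bound. Second, we show that the quantized protocol of \cite{ZWZ}, run on this tree with suitable large weights, has an average edge error of the same order for fixed gains. Third, we give lower bounds for the worst quantizer with a given interval. They show that a logarithmic loss is unavoidable, that using all edges with equal weights can give a linear error, and that strong connectivity cannot replace balance.

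Section 2 collects the preliminaries. Section 3 constructs the tree and analyses the protocol. Section 4 proves the lower bounds on three families of examples, and Section 5 concludes.

\section{Basic Notions and Preliminary Results}

We write $|\cdot|$ for the maximum norm of a vector and for the size of a set. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, expectation is $\Ex$, and $a^+=\max(a,0)$.

Throughout, $\G=(\mathcal V,\mathcal E)$ is a digraph with $N\ge3$ nodes, $L$ edges and no loops, whose underlying undirected graph is connected. An edge $e=(j,i)$ points from $j$ to $i$ and allows agent $i$ to measure agent $j$. Column $e$ of the incidence matrix $E$ has $+1$ in row $j$ and $-1$ in row $i$. The in-incidence matrix $E_\odot$ keeps only the entries $-1$. For weights $\W=\operatorname{diag}(w_e)$ with $w_e\ge0$, the graph Laplacian and the edge Laplacian are
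\[
L_\G=E_\odot\W E^T,\qquad L_e=E^TE_\odot\W .
\]
The \emph{cut space} is the range of $E^T$. It has dimension $N-1$.

A \emph{circulation} is a vector $\mu\in\R^L$ with $\mu\ge0$ and $E\mu=0$. It satisfies
\begin{equation}\label{circ}
\sum_{e=(j,i)\in\mathcal E}\mu_e\bigl(\chi(j)-\chi(i)\bigr)=0\qquad\text{for all }\chi:\mathcal V\to\R .
\end{equation}
The digraph is \emph{balanced} if $\mu\equiv1$ is a circulation. For a node set $Z$, the notation $e\subset Z$ means that both ends of $e$ lie in $Z$.

A \emph{directed spanning tree} $\T$ with root $r$ consists of $N-1$ edges of $\G$ along which every node can be reached from $r$. Its \emph{depth} is the largest length of a directed path in it. Let $d_\T$ be the distance in $\T$ when directions are ignored. The \emph{stretch} of $e=(j,i)$ is $\st(e)=d_\T(j,i)$. If $E_\T$ is the incidence matrix of $\T$, then $R$ is defined by $E=E_\T R$. Column $e$ of $R$ is the signed indicator of the tree path between the ends of $e$. This gives the standard relation
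\begin{equation}\label{frob}
\|R\|^2\le\|R\|_F^2=\sum_{e\in\mathcal E}\st(e).
\end{equation}

\begin{lem}\label{lem:proj}
If the edges of positive weight contain a directed spanning tree, then $\R^L$ is the direct sum of the cut space and $\ker L_e$. The projection $\Pi$ onto the cut space along $\ker L_e$ has trace $N-1$.
\end{lem}

\begin{proof}
Under this hypothesis, zero is an algebraically simple eigenvalue of $L_\G$, with eigenvector $\mathbf 1$ \cite{RB}. If $L_eE^Tx=E^TL_\G x=0$, then $L_\G x$ is a multiple of $\mathbf 1$. Hence $L_\G^2x=0$, so $x$ is constant and $E^Tx=0$. Thus $L_e$ is injective on the cut space, which contains its range. Both claims follow.
\end{proof}

We also need an elementary small-gain estimate.

\begin{lem}\label{lem:gain}
Let $\sigma>0$ and $g>\xi>0$. Suppose that locally absolutely continuous functions $z,s:[0,\infty)\to\R^n$ satisfy, almost everywhere,
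\[
\sigma\dot z=s-z,\qquad \dot s=-g(s-\omega)+\eta,\qquad |\eta|\le\xi\max(|s|,|z|).
\]
If $\limsup_{t\to\infty}|\omega|\le\bar\omega$, then $\limsup_{t\to\infty}\max(|s|,|z|)\le\bar\omega/(1-\xi/g)$.
\end{lem}

\begin{proof}
Fix $\theta\in(\xi/g,1)$ and put $V=\max(|s|,\theta|z|)$. At almost every time with $V=\theta|z|$, we have $\sigma\dot V\le-(1-\theta)V$. At almost every time with $V=|s|$, we have $\dot V\le-(g-\xi/\theta)V+g|\omega|$. Hence $\limsup V\le\bar\omega/(1-\xi/(\theta g))$. Now let $\theta\to1$.
\end{proof}

\section{Quantized Edge Agreement along a Low-stretch Directed Spanning Tree}

\subsection{Problem Formulation}

We use the model of \cite{ZWZ}. Agent $i$ has position $x_i\in\R^n$ and velocity $v_i\in\R^n$, with
\begin{equation}\label{dyn}
\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i,t)+u_i .
\end{equation}

\begin{assum}\label{lip}
The map $f$ is continuous, and $|f(x,v,t)-f(x',v',t)|\le\xi_1|x-x'|+\xi_2|v-v'|$ for given constants $\xi_1,\xi_2\ge0$.
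\end{assum}

For $e=(j,i)$, put $x_e=x_j-x_i$ and $v_e=v_j-v_i$. The protocol is
\begin{equation}\label{prot}
u_i=\sum_{e=(j,i)\in\mathcal E}w_e\bigl(\alpha Q(x_e)+\beta Q(v_e)\bigr).
\end{equation}
The gains $\alpha,\beta>0$ are fixed, and we write $\sigma=\beta/\alpha$. This includes the choice $\alpha=\sigma^2$, $\beta=\sigma^3$ of \cite{ZWZ}.

The map $Q$ applies a \emph{uniform quantizer} $q$ to each coordinate. As in \cite{ZWZ}, this means any measurable $q:\R\to\R$ with $|q(a)-a|\le\delta$ for all $a$, where $\delta>0$ is the \emph{quantization interval}. The standard examples are the staircases
\begin{equation}\label{stair}
q(a)=2\delta\Bigl(\Bigl\lfloor\frac a{2\delta}\Bigr\rfloor+\frac12\Bigr)
\qquad\text{and}\qquad
q(a)=2\delta\Bigl\lfloor\frac a{2\delta}+\frac12\Bigr\rfloor .
\end{equation}
A \emph{solution} is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{dyn} and \eqref{prot} almost everywhere. Here each value $q(a)$ may be replaced by any element of $\bigcap_{\epsilon>0}\overline{\operatorname{co}}\,q((a-\epsilon,a+\epsilon))$. This covers Carath\'eodory, Filippov and Krasovskii solutions.

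Define
\[
J_e(\W)=\frac1\delta\,\sup\,\limsup_{t\to\infty}|x_e(t)|,\qquad
J(\W)=\frac1L\sum_{e\in\mathcal E}J_e(\W),\qquad
J^*(\G)=\inf_\W J(\W).
\]
The supremum is over all uniform quantizers with interval $\delta$, all $f$ satisfying Assumption \ref{lip}, and all solutions. Edges of weight zero are included in the average, so two neighbours must agree even if the link between them is switched off. Our goal is to estimate $J^*(\G)$ in terms of $N$.

\subsection{Main Results}

The tree will be obtained by repeatedly splitting clusters of nodes. Each cluster is cut into bands according to the distance from its centre, and each band is divided into cells grown from its first layer. The difficulty is that the clusters are no longer balanced. We control this through the total reduced length of the edges inside the clusters. In one step, this total grows by at most the weight of the edges already cut, multiplied by a slack that shrinks quickly from step to step.

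The next lemma divides one band. It uses the exponential shifts of Miller, Peng and Xu \cite{MPX}, which were applied to digraphs in \cite{EMPS} and to undirected spanning trees in \cite{BEGL}. Growing cells in reduced lengths follows the cones of \cite{EEST}, and the doubly exponential size classes follow an idea of Seymour \cite{Sey}. Averaging over circulations and keeping account of the imbalance of clusters come from \cite{EMPS}.

Put
\[
\nu=1+\lceil\log_2\ln N\rceil\ge2 .
\]
For edge lengths $\lambda$ and a function $\chi$ on the nodes, write $\lambda^\chi(e)=\lambda(e)+\chi(j)-\chi(i)$, where $e=(j,i)$.

\begin{lem}\label{lem:cells}
Consider a digraph on a node set $Z$, with $1\le|Z|\le N$ and edge lengths $\lambda\ge0$. Suppose that some nodes are marked as portals, and that every node can be reached from a portal by a path of length zero. For every $\rho>0$, there are a random function $\psi:Z\to[0,\rho]$ and a random partition of $Z$ into cells with the following properties.

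(1) We have $\lambda^\psi\ge0$. Each cell $Y$ contains a portal, called its centre, from which every node of $Y$ is reached by a path in $Y$ on which $\lambda^\psi=0$.

(2) Let $\mu\ge0$ be any edge weights, and suppose that $\sum_e\mu_e\lambda^\chi(e)\le U$ for all $\chi:Z\to[0,\rho]$. Then the $\mu$-weight $b$ of the edges joining different cells satisfies
\begin{equation}\label{cellbound}
\rho\,\Ex b\le12\nu\,\Ex\Bigl[U(\nu+\ln|Z|)-\sum_Y\ln|Y|\sum_{e\subset Y}\mu_e\lambda^\psi(e)\Bigr].
\end{equation}
\end{lem}

\begin{proof}
Rescale the lengths so that $\rho=2\nu$. Let $d_\lambda$ be the directed distance, and put $n_l=\exp(2^l)$.

\emph{Choice of the candidate centres.} Start with $p(i)=2\nu$ for all $i\in Z$, and perform rounds $l=1,\dots,\nu-1$. In round $l$, repeat the following step as long as possible. Find a portal $c$ such that
\begin{equation}\label{greedy}
p(i)\ge2l+1+d_\lambda(c,i)\quad\text{for at least $|Z|/n_l$ nodes $i$.}
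\end{equation}
Declare $c$ a candidate of class $l(c)=l$, and replace each $p(i)$ by $\min\{p(i),2l+d_\lambda(c,i)\}$.

No portal is chosen twice. Each step of round $l$ lowers $\sum_ip(i)$ by at least $|Z|/n_l$, so class $l$ has at most $2\nu n_l$ candidates. Since $n_{\nu-1}\ge N$, a single node suffices for \eqref{greedy} in the last round. Every node is at distance zero from a portal, so at the end
\[
p(i)=\min_c\{2l(c)+d_\lambda(c,i)\}<2\nu ,
\]
where $c$ ranges over the candidates.

\emph{The cells.} For each candidate $c$, draw independently $\tau_c\in[0,1]$ with density
\[
\varphi_c(t)=\frac{\gamma_c\exp(-\gamma_ct)}{1-\exp(-\gamma_c)},\qquad\gamma_c=2\ln(\nu n_{l(c)}).
\]
Set
\[
\psi(i)=\min_c\{2l(c)-\tau_c+d_\lambda(c,i)\}.
\]
Then $0\le\psi\le p\le\rho$. Almost surely the minimizer is unique, and we say that it \emph{wins} $i$. The nonempty sets won by the candidates are the cells.

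The triangle inequality gives $\lambda^\psi\ge0$. If $c$ wins $i$, then it wins every node on a shortest path from $c$ to $i$, since a different winner there would also beat $c$ at $i$. Along this path $\lambda^\psi=0$. This proves (1).

Suppose that a candidate $c$ of class $l\ge2$ wins $i$. Then $2l-1+d_\lambda(c,i)\le\psi(i)$, and $\psi(i)$ is at most the value of $p(i)$ at the end of round $l-1$. Condition \eqref{greedy} failed for $c$ at that moment. Hence the cell $Y$ of $c$ has $|Y|<|Z|/n_{l-1}$, that is, $2^{l-1}<\ln(|Z|/|Y|)$. Since $\gamma_c=2\ln\nu+2^{l+1}$, every cell, including those of class 1, satisfies
\begin{equation}\label{rate}
\gamma_c\le4\nu+4\ln(|Z|/|Y|).
\end{equation}
Moreover, $\varphi_c(1)=\gamma_c/(\exp(\gamma_c)-1)\le\exp(-\gamma_c/2)=1/(\nu n_{l(c)})$. Therefore
\begin{equation}\label{tail}
\sum_c\varphi_c(1)\le2\nu .
\end{equation}

\emph{The edges between cells.} Fix an edge $e=(j,i)$ and a candidate $c$, and condition on all the other shifts. A node won by $c$ remains won by $c$ when $\tau_c$ increases. Hence the values of $\tau_c$ for which $c$ wins $i$ but not $j$ form an interval, possibly empty. Let $m(t)$ be the length of the part of this interval that lies in $[0,t]$.

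While $\tau_c$ crosses the interval, $\psi(j)$ is constant and $\psi(i)$ decreases at unit speed. Thus $\lambda^\psi(e)$ increases at unit speed. Beyond the interval, $c$ wins both ends and $\lambda^\psi(e)$ is constant. Since $\lambda^\psi(e)\ge0$, we obtain
\[
m(\tau_c)\le\lambda^\psi(e)\,\mathbf 1\{c\text{ wins }i\}.
\]
As $\varphi_c'=-\gamma_c\varphi_c$, the conditional probability that $c$ wins $i$ but not $j$ equals
\[
\int_0^1m'(t)\varphi_c(t)\,dt=\varphi_c(1)m(1)+\gamma_c\int_0^1m(t)\varphi_c(t)\,dt .
\]
Multiply by $\mu_e$ and sum over $e$. The first terms add up to at most $\varphi_c(1)U$, by the hypothesis on $U$ applied to the function $\psi$ obtained with $\tau_c=1$. Now remove the conditioning and sum over $c$. If $c(i)$ is the winner of $i$ and $Y(i)$ is its cell, then \eqref{rate} and \eqref{tail} give
\begin{align*}
\Ex b&\le2\nu U+\Ex\sum_{e=(j,i)}\mu_e\gamma_{c(i)}\lambda^\psi(e)
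\le6\nu U+4\,\Ex\sum_{e=(j,i)}\mu_e\lambda^\psi(e)\ln\frac{|Z|}{|Y(i)|}\\
&\le6\nu U+4\,\Ex\Bigl[U\ln|Z|-\sum_Y\ln|Y|\sum_{e\subset Y}\mu_e\lambda^\psi(e)\Bigr].
\end{align*}
The last bracket is nonnegative. Multiplying by $\rho=2\nu$ proves \eqref{cellbound}.
\end{proof}

We can now state the main graph-theoretic result. Balance is not assumed in it, and enters later through the choice of $\mu$.

\begin{thm}\label{thm:tree}
There is an absolute constant $C$ such that the following holds with
\[
\Theta_N=C\ln^3N\ln\ln N .
\]
Suppose that every node of $\G$ can be reached from $r$, and let $D$ be the largest directed distance from $r$ to a node. Then $\G$ has a random directed spanning tree $\T$, with root $r$ and depth at most $6D$, such that for every circulation $\mu$,
\begin{equation}\label{main}
\Ex\sum_{e\in\mathcal E}\mu_e\st(e)\le\Theta_N\sum_{e\in\mathcal E}\mu_e .
\end{equation}
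\end{thm}

\begin{proof}
Put $K=1+\lceil240\nu\ln N\rceil$, and let $h\ge1$ be the least integer with $K^h>D$. Define
\[
\epsilon=\frac1{12h},\qquad B_k=K^{h-k},\qquad\rho_k=\epsilon B_k\qquad(0\le k\le h).
\]
From $\nu\le2+\log_2\ln N$ we get $\nu\le2\ln N$ and $\nu\le2\ln K$. Also $(h-1)\ln K\le\ln N$. Hence
\begin{equation}\label{hnu}
h\nu\le4\ln N .
\end{equation}

\emph{Step 1: construction.} We build successively finer partitions of $\mathcal V$ into \emph{clusters} of levels $0,\dots,h$. Each cluster $X$ has a centre from which all its nodes can be reached inside $X$. Let $d_X(i)$ be the distance from the centre to $i$ inside $X$. An edge $e=(j,i)$ inside a cluster $X$ of level $k$ has the \emph{reduced length}
\[
\lambda_k(e)=1+d_X(j)-d_X(i)\ge0 .
\]
The only cluster of level 0 is $\mathcal V$, with centre $r$.

At stage $k=1,\dots,h$, treat each cluster $X$ of level $k-1$ as follows. Draw $\theta$ uniformly from $\{0,\dots,B_k-1\}$, and split $X$ into \emph{bands} according to the value of $\lfloor(d_X(i)+\theta)/B_k\rfloor$. The portals of a band $Z$ are its nodes with the least value of $d_X$. A shortest path from the centre of $X$ to a node of $Z$ ends with a path in $Z$ that starts at a portal and has reduced length zero. We may therefore apply Lemma \ref{lem:cells} to the digraph induced on $Z$, with $\lambda=\lambda_{k-1}$ and $\rho=\rho_k$. The cells, with their centres, are the clusters of level $k$.

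The first band has only one portal, the centre of $X$, so it is a single cell. For the centre $c$ of each other cell, add to $\T$ an edge $(j,c)\subset X$ with $d_X(j)=d_X(c)-1$. This edge starts in the preceding band.

Let $Y$ be a cell with centre $c$. The number of edges on any path in $Y$ from $c$ to $i$ equals $(d_X+\psi)(i)-(d_X+\psi)(c)$ plus the sum of $\lambda_{k-1}^\psi$ over the path. By Lemma \ref{lem:cells}(1),
\begin{equation}\label{newdist}
d_Y(i)=(d_X+\psi)(i)-(d_X+\psi)(c)\le B_k-1+\rho_k .
\end{equation}
In particular,
\begin{equation}\label{newlen}
\lambda_k(e)=\lambda_{k-1}^\psi(e)\qquad\text{for }e\subset Y .
\end{equation}
Since $B_h=1$ and $\rho_h<1$, the clusters of level $h$ are single nodes. By downward induction on the level, $\T$ induces on every cluster a directed spanning tree rooted at its centre. The construction does not involve $\mu$.

\emph{Step 2: depth.} Let $H_k$ be the largest number of nodes on a directed path of $\T$ inside a cluster of level $k$. By \eqref{newdist} and $D<B_0$, a cluster of level $k-1$ has at most $(1+\epsilon)K+2$ bands. A directed path of $\T$ in this cluster visits at most one cell of each band. Thus $H_{k-1}\le((1+\epsilon)K+2)H_k$, and $H_h=1$. Using \eqref{hnu}, we get
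\begin{equation}\label{height}
H_k\le B_k\exp(\epsilon h+2h/K)\le2B_k .
\end{equation}
The cluster $\mathcal V$ has at most $D/B_1+2$ bands, and $B_1\le D$. Hence $H_0\le2D+4B_1\le6D$.

\emph{Step 3: the edges cut at one stage.} Fix a circulation $\mu$ and put $M=\sum_e\mu_e$. Among the edges inside clusters of level $k-1$, let $a_k$ be the $\mu$-weight of those joining different bands. Let $b_k$ be the $\mu$-weight of those joining different cells of the same band. The weight of all edges of $\G$ whose ends lie in different bands of stage $k$ is then
\begin{equation}\label{mk}
m_k=a_k+\sum_{l<k}(a_l+b_l).
\end{equation}
With $X$ ranging over the clusters of level $k$, define
\[
\Phi_k=\sum_X\sum_{e\subset X}\mu_e\lambda_k(e),\qquad
\Psi_k=\sum_X\ln|X|\sum_{e\subset X}\mu_e\lambda_k(e).
\]
Both are nonnegative. By \eqref{circ}, $\Phi_0=M$ and $\Psi_0=M\ln N$.

Given the clusters of level $k-1$, the ends of $e=(j,i)\subset X$ fall into different bands with probability at most $|d_X(j)-d_X(i)|/B_k\le(1+\lambda_{k-1}(e))/B_k$. Therefore
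\begin{equation}\label{ak}
\rho_k\,\Ex a_k\le\epsilon(M+\Ex\Phi_{k-1}).
\end{equation}

Now condition on the bands as well. Let $\partial_Z$ be the $\mu$-weight of all edges of $\G$ that enter a band $Z$ from outside, so that $\sum_Z\partial_Z=m_k$. Extend any $\chi:Z\to[0,\rho_k]$ by zero and apply \eqref{circ}. The edges leaving $Z$ contribute nonnegative terms, and those entering $Z$ contribute at least $-\rho_k\partial_Z$. Hence the hypothesis of Lemma \ref{lem:cells}(2) holds with
\[
U_Z=\sum_{e\subset Z}\mu_e\lambda_{k-1}(e)+\rho_k\partial_Z .
\]
Together with \eqref{newlen}, this gives
\begin{equation}\label{phik}
\Phi_k\le\sum_ZU_Z\le\Phi_{k-1}+\rho_km_k .
\end{equation}
Also $\sum_ZU_Z\ln|Z|\le\Psi_{k-1}+\rho_km_k\ln N$. Summing \eqref{cellbound} over the bands and using \eqref{newlen} again, we obtain
\begin{equation}\label{bk}
\rho_k\,\Ex b_k\le12\nu\,\Ex\bigl[\nu(\Phi_{k-1}+\rho_km_k)+\rho_km_k\ln N+\Psi_{k-1}-\Psi_k\bigr].
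\end{equation}

\emph{Step 4: summation over the stages.} Consider the finite sums
\[
S_a=\sum_{k=1}^h\rho_k\Ex a_k,\qquad S_b=\sum_{k=1}^h\rho_k\Ex b_k,\qquad S_m=\sum_{k=1}^h\rho_k\Ex m_k .
\]
By \eqref{phik}, $\Ex[\Phi_{k-1}+\rho_km_k]\le M+S_m$ for every $k$. We add the inequalities \eqref{ak}, and then the inequalities \eqref{bk}, in which the terms $\Psi_k$ telescope. With \eqref{hnu}, this yields
\begin{equation}\label{sums}
S_a\le\frac{2M+S_m}{12},\qquad
S_b\le12\nu(h\nu+\ln N)(M+S_m)\le60\nu\ln N\,(M+S_m).
\end{equation}
On the other hand, $\sum_{k>l}\rho_k\le\rho_l/(K-1)$. Hence \eqref{mk} and the choice of $K$ give
\[
S_m\le S_a+\frac{S_a+S_b}{K-1}\le\frac{2M+S_m}6+\frac{M+S_m}4=\frac{7M+5S_m}{12}.
\]
It follows that $S_m\le M$. By \eqref{sums}, $S_a+S_b\le121\nu M\ln N$.

The ends of every edge are separated at exactly one stage $k$. Before that stage they lie in a common cluster of level $k-1$. By \eqref{height}, the stretch of the edge is at most $2H_{k-1}\le4KB_k=48Kh\rho_k$. Consequently,
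\[
\Ex\sum_e\mu_e\st(e)\le48Kh(S_a+S_b)\le48\cdot121\,K(h\nu)M\ln N .
\]
Since $h\nu\le4\ln N$ and $K=O(\ln N\ln\ln N)$, this proves \eqref{main}.
\end{proof}

\begin{rem}
One distribution of trees serves all circulations, so Theorem \ref{thm:tree} also applies to unbalanced digraphs. Let $\G$ be strongly connected, with directed distance $d$. Taking $\mu$ to be a shortest closed walk through $i$ and $j$ gives
\[
\Ex\,d_\T(i,j)\le\tfrac12\Theta_N\bigl(d(i,j)+d(j,i)\bigr)\qquad\text{for all }i,j .
\]
One may also take $\mu_e=\pi_iw_e$ for $e=(j,i)$, where $\pi\ge0$ and $\pi^TL_\G=0$. In particular, $\mu=w$ is allowed for a weight-balanced digraph.
\end{rem}

To pass from stretch to edge agreement, we must keep the quantization errors from being amplified along the tree. The next theorem gives two ways to do so.

\begin{thm}\label{thm:control}
Let $\T$ be a directed spanning tree of depth $H$, and put $w_e=0$ for $e\notin\T$. Let Assumption \ref{lip} hold, and put $\xi=2/\sigma+\sigma\xi_1+2\xi_2$. Suppose that one of the following holds.

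(1) The map $q$ is any uniform quantizer with interval $\delta$, and each tree edge entering a node of depth $j$ has weight $\kappa^j$, where $\kappa\ge\max(5,2\xi/\beta)$.

(2) The map $q$ is one of the staircases \eqref{stair}, $\alpha=\beta$, and all tree edges have the same weight $w\ge10\xi H^4/\beta$.

Then every solution of \eqref{dyn} and \eqref{prot} satisfies, for every $e\in\mathcal E$,
\[
\limsup_{t\to\infty}|x_e|\le4(1+\sigma)\,\delta\,\st(e),\qquad
\limsup_{t\to\infty}|v_e|\le8(1+\sigma^{-1})\,\delta\,\st(e).
\]
\end{thm}

\begin{proof}
By the triangle inequality, it suffices to treat the edges of $\T$. Label a directed path from the root by $0,1,\dots,m$, where $m\le H$. For $j\ge1$, put
\[
z_j=x_{j-1}-x_j,\qquad s_j=z_j+\sigma\dot z_j,\qquad y_j=Q(z_j)+\sigma Q(\dot z_j),\qquad g_j=\beta w_{(j-1,j)} .
\]
Let $y_0=0$, $g_0=0$ and $\Delta=(1+\sigma)\delta$. Then $|y_j-s_j|\le\Delta$, and
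\begin{equation}\label{chain}
\dot s_j=g_{j-1}y_{j-1}-g_jy_j+\eta_j,
\end{equation}
where $\eta_j=\dot z_j+\sigma\bigl(f(x_{j-1},v_{j-1},t)-f(x_j,v_j,t)\bigr)$. Assumption \ref{lip} gives $|\eta_j|\le\xi\max(|s_j|,|z_j|)$. Since $\sigma\dot z_j=s_j-z_j$, both claims follow once we show that $\limsup|s_j|\le4\Delta$.

\emph{Case (1).} We use induction on $j$. The induction hypothesis gives $\limsup|y_{j-1}|\le5\Delta$, which is also true for $j=1$. Apply Lemma \ref{lem:gain} to \eqref{chain}, with $g=g_j\ge2\xi$ and $\omega=s_j-y_j+y_{j-1}/\kappa$. We may take $\bar\omega=2\Delta$, so $\limsup|s_j|\le4\Delta$.

\emph{Case (2).} Here $\sigma=1$, $\Delta=2\delta$, and $g_j=g\ge10\xi H^4$ for $j\ge1$. We first derive a rough bound. Put $X_j=x_0-x_j$ and $S_j=X_j+\dot X_j$, so that $s_j=S_j-S_{j-1}$. The root has no input, and hence $|\dot S_j+gy_j|\le\xi\max(|S_j|,|X_j|)$. Lemma \ref{lem:gain} applies to $(X_j,S_j)$ with $\omega=S_{j-1}+s_j-y_j$. By induction,
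\[
\limsup\max(|S_j|,|X_j|)\le j\Delta(1-\xi/g)^{-j}\le2H\Delta .
\]
After discarding an initial time interval, we therefore have $|\eta_j|\le\bar\eta:=5\xi H\Delta$ for all $j$.

From now on we work with one coordinate. The sum of two values of $q$ is a multiple of $\Delta$, and $|y_j-s_j|\le\Delta$. Thus, for every multiple $b$ of $\Delta$,
\begin{equation}\label{sign}
s_j>b\ \Rightarrow\ y_j\ge b,\qquad s_j<b\ \Rightarrow\ y_j\le b .
\end{equation}
The premises are open conditions, so \eqref{sign} also holds for the convexified values at discontinuities of $q$.

We next estimate positive parts, as in the entropy inequalities for monotone difference schemes \cite{CM}. Let $\theta_j=1$ if $s_j>b$, or if $s_j=b$ and $y_j>b$. Let $\theta_j=0$ otherwise. By \eqref{sign}, $\theta_j(y_j-b)=(y_j-b)^+$. Since $\dot s_j=0$ almost everywhere on $\{s_j=b\}$, we have almost everywhere
\[
\frac d{dt}(s_j-b)^+=\theta_j\dot s_j\le g(y_{j-1}-b)^+-g(y_j-b)^++\bar\eta .
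\]
For $b\in\{0,\Delta\}$ and $l\le m$, summation gives
\begin{equation}\label{entropy}
\frac d{dt}\sum_{j=1}^l(s_j-b)^+\le-g(y_l-b)^++H\bar\eta .
\end{equation}
Put $V_0=\sum_{l=1}^m\sum_{j=1}^ls_j^+$ and $V_1=\sum_{j=1}^m(s_j-\Delta)^+$. Then $\dot V_1\le H\bar\eta$. While $V_1>0$, some $y_l$ is at least $\Delta$ by \eqref{sign}, and \eqref{entropy} with $b=0$ gives
\[
\dot V_0\le-g\Delta+H^2\bar\eta\le-g\Delta/2 .
\]
As $V_0\ge0$, the function $V_1$ reaches zero. Whenever $V_1=0$, we have $V_0\le H^2\Delta$. So every later interval on which $V_1>0$ has length at most $2H^2/g$, and on such an interval $V_1\le2H^3\bar\eta/g\le\Delta$. Hence eventually $s_j\le2\Delta$. The same argument applies to $-s_j$ and $-y_j$, which completes the proof.
\end{proof}

\begin{cor}\label{cor}
Let $\G$ be balanced. Then every node is the root of a directed spanning tree with $\sum_e\st(e)\le\Theta_NL$ and with depth at most six times the least possible for that root. This tree has $\|R\|^2\le\Theta_NL$, and
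\[
J^*(\G)\le4(1+\sigma)\Theta_N=O\bigl((1+\sigma)\ln^3N\ln\ln N\bigr).
\]
The bound is met by weights under which every agent measures at most one neighbour.
\end{cor}

\begin{proof}
A connected balanced digraph is strongly connected. Apply Theorem \ref{thm:tree} with $\mu\equiv1$, and choose a tree whose total stretch is at most the expectation. Then use \eqref{frob} and Theorem \ref{thm:control}(1).
\end{proof}

\begin{rem}
The bound on $J^*$ does not depend on the degrees, the diameter or the Lipschitz constants. Under condition (2) of Theorem \ref{thm:control}, the same bound on the average error holds for the given staircase, with one common weight of order $\xi D^4/\beta$. The bound on $\|R\|^2$ cannot be improved by more than the factor $\Theta_N$, since every spanning tree of the directed cycle has $\|R\|^2=N=L$. We have not tried to optimize the constant $C$.
\end{rem}

\section{Examples}

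The examples below give lower bounds on $J$ for all gains $\alpha,\beta>0$. If the edges of positive weight contain no directed spanning tree, then $L_\G$ has a nonconstant null vector. All its multiples are equilibrium positions for $q(a)=a$ and $f=0$, so $J(\W)=\infty$. We therefore assume that $\W$ satisfies the hypothesis of Lemma \ref{lem:proj}.

\begin{lem}\label{lem:lower}
For every $\omega\in[-1,1]^L$, there are $x\in\R^N$ and $c\in\R$ such that
\begin{equation}\label{stat}
\sum_{e=(j,i)\in\mathcal E}w_e(x_j-x_i+\omega_e)=c\qquad\text{for all }i\in\mathcal V .
\end{equation}
Every such $x$ satisfies $E^Tx=-\Pi\omega$ and $J_e(\W)\ge|x_e|$. Consequently, $J_e(\W)\ge\sum_{e'}|\Pi_{ee'}|$.
\end{lem}

\begin{proof}
Equation \eqref{stat} says that $y=E^Tx+\omega$ lies in $\ker L_e$. By Lemma \ref{lem:proj}, this is equivalent to $E^Tx=-\Pi\omega$, which is solvable.

By continuity, we may assume that all $|\omega_e|<1$. Choose $\tilde x$ arbitrarily close to $x$ such that the numbers $\tilde x_e$ are distinct and nonzero, and $|y_e-\tilde x_e|<1$. Modify a staircase \eqref{stair} so that it equals $\delta y_e$ near each $\delta\tilde x_e$ and equals zero near zero. The result is a uniform quantizer with interval $\delta$.

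Take $f=0$, equal initial velocities, and initial positions $\delta\tilde x$ in one coordinate and zero in the others. By \eqref{stat}, every agent has acceleration $\alpha\delta c$ in that coordinate, so the edge states stay constant. This proves $J_e(\W)\ge|x_e|$. Maximizing over $\omega$ gives the last claim.
\end{proof}

\subsection{Balanced Digraphs with Equal Weights}

\begin{prop}
For every multiple $N$ of $12$, there is a balanced digraph with $N$ nodes and in-degree two on which equal weights on all edges give $J(\W)\ge N/12$.
\end{prop}

\begin{proof}
Let $m=N/3$ and $\mathcal V=\mathbb Z_m\times\mathbb Z_3$. The edges entering $(a,b)$ come from $(a+1,b-1)$ and $(a-1,b-1)$. This digraph is connected and balanced.

Define $F$ on $\mathbb Z_m$ by $F(a+1)-F(a)=2|a|-m/2$ for $-m/2<a\le m/2$. These increments add up to zero. Since $4$ divides $m$, their mean modulus is $m/4$. Every second difference of $F$ equals $\pm2$. Hence $x_{(a,b)}=F(a)$ solves \eqref{stat} with $c=0$ and suitable $\omega_e=\pm1$. Lemma \ref{lem:lower} gives $J(\W)\ge m/4$.
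\end{proof}

By Corollary \ref{cor}, switching off the co-tree edges of a suitable tree and reweighting the rest reduces this linear error to a polylogarithmic one.

\subsection{Balanced Digraphs with Arbitrary Weights}

The next proof extends the girth bound for spanning trees \cite{AKPW} to arbitrary weights.

\begin{prop}
There are arbitrarily large balanced digraphs of in-degree two with $J^*(\G)\ge(\log_3N-1)/2$.
\end{prop}

\begin{proof}
For every $g\ge3$, there is a $4$-regular graph with at most $3^g$ nodes and no cycle shorter than $g$ \cite{ES}. Orient one of its components along an Euler tour. The resulting digraph is balanced, with $g\le N\le3^g$ and $L=2N$.

Fix $e=(j,i)$. Let $x_l$ be the undirected distance from $i$ to $l$ after $e$ is deleted, truncated at $g-1$. Then $x_e=g-1$, and $|x_{e'}|\le1$ for $e'\ne e$. Row $e$ of the identity $\Pi E^Tx=E^Tx$ gives
\[
(g-1)(1-\Pi_{ee})=\sum_{e'\ne e}\Pi_{ee'}x_{e'}\le J_e(\W).
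\]
Since $\Pi$ has trace $N-1$, summation yields $J(\W)\ge(g-1)(L-N+1)/L\ge(g-1)/2$.
\end{proof}

\subsection{Strongly Connected Digraphs}

\begin{prop}
For every $N=4m+1\ge5$, there is a strongly connected digraph with $N$ nodes and in-degree at most two such that $J^*(\G)\ge(N-1)/32$.
\end{prop}

\begin{proof}
The nodes are $-2m,\dots,2m$. Take the edges $(i-1,i)$ for $1\le i\le2m$, the edges $(i+m,i)$ for $1\le i\le m$, and the edge $(1,0)$. Add their images under $i\mapsto-i$. This digraph is strongly connected, and $L=6m+2$.

For $e=(j,i)$, let $\omega_e$ be the sign of $i$, and let $x,c$ solve \eqref{stat}. At most one node has total incoming weight zero, and if there is one, then $c=0$. By symmetry, we may therefore assume that $c\le0$ and that every node $i>0$ has positive incoming weight. At such a node, \eqref{stat} reads
\[
w_{(i-1,i)}(x_{i-1}-x_i+1)+w_{(i+m,i)}(x_{i+m}-x_i+1)=c\le0,
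\]
where the second term is absent for $i>m$.

We claim that $x_i-x_{i-1}\ge1$, and use downward induction on $i$. By the induction hypothesis, the second term is nonnegative, and it is positive if its weight is positive. Hence $w_{(i-1,i)}>0$ and $x_{i-1}-x_i+1\le0$, as claimed.

Each of the $m$ edges $(i+m,i)$ thus has $x_e\ge m$. By Lemma \ref{lem:lower}, $J(\W)\ge m^2/(6m+2)\ge m/8$.
\end{proof}

Theorem \ref{thm:control} gives $J^*(\G)\le4(1+\sigma)(N-1)$ whenever a directed spanning tree exists. Without balance, the worst case for fixed gains is therefore of order exactly $N$.

\section{Conclusions}

We proved that every connected balanced digraph contains a directed spanning tree of average stretch $O(\ln^3N\ln\ln N)$, and we used this tree to design the weights of the quantized second-order protocol. For fixed gains, the largest value of the optimal average edge error $J^*$ over balanced digraphs with at most $N$ nodes lies between $\Omega(\ln N)$ and $O(\ln^3N\ln\ln N)$. Over strongly connected digraphs it is $\Theta(N)$. The lower bounds concern the worst quantizer with a given interval, and a particular quantizer may do better. The exact power of $\ln N$ remains open, both for the error and for the stretch.

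\end{document}
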